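# Mean Numbers of Local Solutions and Mean Betti Numbers in Set-Valued Optimization with Smooth Support Functions and Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems on a cube in $R^n$. The objectives and constraints are set-valued maps with convex compact values, and the closed convex cones involved need not be polyhedral or semialgebraic. Such a problem can have infinitely many isolated local solutions even if the maps are polynomial. We prove bounds that do not depend on the cones, on average over the right-hand sides and reference points in a fixed ball. If the support functions of the maps are polynomials of bounded degree in the decision variable, we bound the mean total Betti number of the feasible set and the mean number of strict local minimizers of the max-type function that characterizes Hartley proper efficiency. If the support functions are uniformly of class $C^s$ with $s>n$, the mean Betti number is still bounded, and the mean number of local minima of depth $\delta$ is $O(\delta^{-n/s})$. The exponent is sharp, and the smoothness threshold for Betti numbers cannot be lowered.

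**Key words:** Betti number, convex cone, local minimizer, proper efficiency, set-valued map, support function.

## 1. Introduction

Proper efficiency in the sense of Geoffrion [8] and Hartley [9] singles out the efficient solutions with bounded trade-offs. Sach [17] studied it for problems of the form

$$\text{minimize } F(x)\quad\text{subject to } x\in I,\ z\in G(x)+E, \tag{$P_z$}$$

with $z=0$. Here $F$ and $G$ have convex compact values, and the ordering cone $D$ (assumed pointed) and the constraint cone $E$ are arbitrary closed convex cones. He showed that Hartley properly efficient points are the global minimizers of a function of max-type, and he derived a multiplier rule from the support functions of $F$ and $G$. Local minimizers also satisfy this rule, and its sufficiency is proved under invexity. Without invexity, one wants to know how many local solutions there can be and how complicated the feasible set is.

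For polynomial equations and inequalities, answers are given by Milnor's bound on Betti numbers [13,3] and by the algebraic degree of the optimality system [14]. These bounds grow with the number and degrees of the inequalities describing the cones. For general cones no finite bound exists (Example 6.1).

For sufficiently smooth single-valued maps, Vitushkin [22] and Yomdin [23] bounded the mean number of components and the mean Betti numbers of the fibres (see also [24]). For unconstrained functions, the number of topological features of depth $\delta$ is estimated in [6], and with the sharp order $\delta^{-n/s}$ in [5]. Kinematic formulas for nonsmooth sets [7] average the Euler characteristic over all rigid motions. In [2] Betti numbers are averaged over a random polynomial, the other set being a fixed definable hypersurface. The regularity of almost every right-hand side is studied in [20] for polyhedral cones and in [10,4] for definable data. None of these results bounds the number of local solutions uniformly over all convex constraints.

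We obtain such bounds for $I=[0,1]^n$. Only the right-hand side and the reference point of the scalarization are averaged, over a fixed ball.

* If the support functions are polynomials of bounded degree in $x$, the mean total Betti number of the feasible set and the mean number of strict local minimizers of Sach's function are bounded independently of $D$ and $E$ (Corollary 4.1 and Theorem 5.1). In particular, the mean number of strict local minimizers of a polynomial on $\{x\in I: g(x)-z\in K\}$, with $g$ polynomial, has a bound common to **all** closed convex sets $K$ (Corollary 5.1).
* If the support functions are uniformly $C^s$ with $s>n$, the mean Betti number is still bounded, and the mean number of local minima of depth $\delta$ is $O(\delta^{-n/s})$. This is the order known for unconstrained problems.
* For an inclusion $z\in G(x)\subset R^m$ whose values have dimension at most $\rho$, the conditions $s\geqslant1$ and $s>\min\{n,n-m+1+\rho\}$ suffice for the Betti bound (Theorem 4.2). This threshold cannot be lowered.

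The constants are not explicit in the degree and the dimensions, and the borderline smoothness is left open. Lipschitz continuity alone is not enough (Example 6.3), but semialgebraic nonsmoothness is allowed (Corollary 4.2).

Our main idea is to deform the support function through a sequence of piecewise polynomial approximations. The mean change of topology is at most the volume swept out by the moving set of critical right-hand sides. The area of that set is bounded by the surface areas of convex bodies, however many faces they have. The passage to a scalar inequality in Section 2 follows a device used for quadratic inequalities in [1]. Approximation by polynomials on small cubes is Yomdin's method. Hessian determinants of differences of convex functions were controlled by convex ones in [16].

We end this section with notation. The closed unit ball and the unit sphere of $R^m$ are $B$ and $S$. The maps $F$, $G$, $G'$ always have nonempty convex compact values, and $G^{-1}(z)=\{x\in I:z\in G(x)\}$. We put

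$$\sigma_A(\mu)=\max_{a\in A}\mu\cdot a,\qquad c_G(\mu,x)=\min_{z\in G(x)}\mu\cdot z=-\sigma_{G(x)}(-\mu).$$

We use the following two assumptions, where $L>0$.

$(P_d)$ $G(I)\subset LB$, and $c_G(\mu,\cdot)$ is a polynomial of degree at most $d$ for every $\mu\in S$.

$(A_s)$ Here $s=k+\alpha\geqslant1$, with $k$ an integer and $0<\alpha\leqslant1$. For every $\mu\in S$, the derivatives of $c_G(\mu,\cdot)$ of orders $0,\dots,k$ are bounded by $L$, and those of order $k$ are $\alpha$-Hölder with constant $L$.

No smoothness in $\mu$ is required. For example, $G(x)=g(x)+\sum_i\lambda_i(x)K_i$ satisfies these assumptions if $g$ and the finitely many $\lambda_i\geqslant0$ are polynomial, respectively $C^s$. The convex compact sets $K_i$ are arbitrary.

The surface area of a convex compact set $W\subset R^m$ is denoted by $\operatorname{area}W$. It is monotone, continuous and homogeneous of degree $m-1$ [18], and it equals $2$ if $m=1$. Integrals of nonnegative functions are understood as upper integrals, which are subadditive and obey Fatou's lemma.

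For compact sets $P\supset P'$, let $b(P,P')\in[0,\infty]$ be the sum of the dimensions of the Čech cohomology groups of the pair, with coefficients in $\mathbb Z/2$. The total Betti number of $P$ is $b(P)=b(P,\emptyset)$. The group of degree zero consists of the locally constant functions on $P$ that vanish on $P'$.

**LEMMA 1.1** (see [19, Chapter 6]). *All pairs below are compact.*

*(a) If $P\supset P'\supset P''$, each of $b(P,P')$, $b(P',P'')$, $b(P,P'')$ is at most the sum of the other two.*

*(b) If the pairs $(P_j,P_j')$ decrease to $(P,P')$, then $b(P,P')\leqslant\liminf b(P_j,P_j')$.*

*(c) If $P$ lies in a closed manifold $\mathcal M$, then $b(P,P')$ is the total dimension of the singular homology of $(\mathcal M\setminus P',\mathcal M\setminus P)$.*

*(d) If finitely many closed sets $V_i$ cover $P$, then $b(P,P')\leqslant\sum_{J\neq\emptyset}b(P\cap V_J,P'\cap V_J)$, where $V_J=\bigcap_{i\in J}V_i$.*

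These statements follow, in order, from the exact sequence of a triple, continuity, duality and the Mayer–Vietoris sequence.

## 2. A Reduction Theorem

The argument has three parts.

(i) The inclusion $z\in G(x)$ is replaced by one scalar inequality on a closed manifold.

(ii) The mean change of topology is estimated for piecewise polynomial inequalities.

(iii) This estimate is summed over all scales and applied to Problem $(P_z)$.

This section contains part (i). It is needed because polynomial interpolation destroys the convexity of a support function in $\mu$.

Let $T=R^n/(2\mathbb Z)^n$. We regard $I$ as a subset of $T$. The formula $\pi(x)=(|x_1|,\dots,|x_n|)$, $x\in[-1,1]^n$, defines a retraction $\pi:T\to I$. Put

$$h_G(x,\mu)=\sigma_{G(\pi(x))}(\mu),\qquad (x,\mu)\in T\times S.$$

Functions on $T\times S$ are extended to $T\times R^m$ by positive homogeneity in $\mu$. In particular, an added constant $\varepsilon$ stands for $\varepsilon\|\mu\|$. For continuous functions $\Phi\leqslant\Phi'$ on $T\times S$ set

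$$\Gamma_\Phi(z)=\{(x,\mu)\in T\times S:\mu\cdot z\leqslant\Phi(x,\mu)\},$$

$$\Delta(\Phi',\Phi)=\int_{R^m}b(\Gamma_{\Phi'}(z),\Gamma_\Phi(z))\,dz.$$

By Lemma 1.1(a), $\Delta$ satisfies the three triangle inequalities for every ordered triple of functions. By Lemma 1.1(b) and Fatou's lemma,

$$\Phi_j\downarrow\Phi,\quad \Phi_j'\downarrow\Phi',\quad\Phi_j\leqslant\Phi'_j\quad\Longrightarrow\quad\Delta(\Phi',\Phi)\leqslant\liminf\Delta(\Phi_j',\Phi_j). \tag{2.1}$$

**REDUCTION THEOREM 2.1.** *Let $G,G':I\rightrightarrows R^m$ be continuous, with $G(x)\subset G'(x)$ for all $x$. Then*

$$\int_{R^m} b(G'^{-1}(z),G^{-1}(z))\,dz\leqslant\Delta(h_{G'},h_G).$$

*Proof.* Fix $z$, and put $Q=\pi^{-1}(G^{-1}(z))$ and $Q'=\pi^{-1}(G'^{-1}(z))$. The pair $(G'^{-1}(z),G^{-1}(z))$ is a retract of $(Q',Q)$. It therefore suffices to prove

$$b(Q',Q)=b(\Gamma_{h_{G'}}(z),\Gamma_{h_G}(z)). \tag{2.2}$$

Let $U$ and $U'$ be the complements of $\Gamma_{h_G}(z)$ and $\Gamma_{h_{G'}}(z)$ in $T\times S$. The set $\{\mu\in R^m:\mu\cdot z>h_G(x,\mu)\}$ is a convex cone not containing $0$. It is nonempty exactly when $x\notin Q$. In that case it contains $z-p(x)$, where $p(x)$ is the point of $G(\pi(x))$ nearest to $z$, and $p$ is continuous.

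Normalized linear interpolation between $\mu$ and $z-p(x)$ now shows that the projection $U\to T\setminus Q$ is a homotopy equivalence. The same holds for $U'\to T\setminus Q'$. By the five lemma, the pairs $(U,U')$ and $(T\setminus Q,T\setminus Q')$ have isomorphic homology. Lemma 1.1(c), applied in $T\times S$ and in $T$, gives (2.2). □

## 3. Piecewise Polynomial Inequalities

This section contains part (ii). We first show that the critical values of a polynomial are, piecewise, differences of convex functions of its coefficients.

A semialgebraic set has *complexity at most $c$* if it is described by at most $c$ polynomials of degree at most $c$. The complexity of a function is that of its graph. Projections and $C^2$ cell decompositions produce sets whose number and complexity are bounded in terms of the dimension and the complexity of the data [3].

We also use Kurdyka's theorem [11], in its version with parameters [12]: a semialgebraic set of bounded complexity is the union of a bounded number of *quasiconvex* semialgebraic sets of bounded complexity. Quasiconvex means that any two points $x,x'$ are joined within the set by an arc of length at most $C\|x-x'\|$, where $C$ depends only on the dimension.

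Thus a semialgebraic function $g$ that is locally Lipschitz with a fixed constant on an open set is Lipschitz on each quasiconvex subset $V$. With $\Lambda$ its Lipschitz constant on $V$, the formula

$$x\mapsto\inf_{x'\in V}\,[g(x')+\Lambda\|x-x'\|] \tag{3.1}$$

extends $g|_V$ to a Lipschitz semialgebraic function of bounded complexity on the whole space.

The next lemma is only a tool here, and no priority is claimed for it. Its first step is the mixing argument of [21], and its second step adapts a construction of [11].

**LEMMA 3.1.** *Let $g:R^N\to R$ be a $1$-Lipschitz semialgebraic function of complexity at most $c$. Then $g=u-v$ on the unit ball, where $u,v:R^N\to R$ are convex and their Lipschitz constants are bounded in terms of $N$ and $c$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. In this proof "bounded" means bounded in terms of $N$ and $c$. A *splitting* of an open set is a partition of it, up to a nowhere dense set, into a bounded number of open semialgebraic sets of bounded complexity.

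Call a function *controlled on $V$* if it equals $u-v$ on $V$, with $u,v$ as in the statement. Sums of a bounded number of controlled functions are controlled. So are their positive parts, since $(u-v)_+=\max(u,v)-v$. Convex combinations and pointwise limits preserve a given bound, the latter by the Arzelà–Ascoli theorem.

*Step 1: gluing.* Suppose that the ball is the union of a bounded number of closed semialgebraic sets $V_i$, and that $g=u_i-v_i$ is controlled on each $V_i$. Put

$$w_{ij}=\max(u_i+v_j,u_j+v_i),\qquad v=\sum_{i,j}w_{ij}.$$

Let $x_0$ be an interior point of a segment in the ball. Near $x_0$ the segment lies in some $V_i$ on one side and in some $V_j$ on the other. There $g+w_{ij}\geqslant u_i+u_j$, with equality at $x_0$. Hence the restriction of $g+v$ to the segment has a local supporting line at every interior point, and so it is convex. The function $g+v$ is therefore convex on the ball, and (3.1) extends it to a convex Lipschitz function on $R^N$. It remains to show that $g$ is controlled on each piece of a suitable covering.

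*Step 2: choice of a direction.* By compactness there is $\theta=\theta(N)>0$ with the following property. For every symmetric matrix $A$ of operator norm one and all unit vectors $p_1,\dots,p_{2N}$, some unit vector $e$ satisfies

$$|e\cdot Ae|\geqslant2\theta,\qquad|e\cdot p_j|\geqslant2\theta\quad(j=1,\dots,2N). \tag{3.2}$$

Split the open ball into cells on which $g$ is $C^2$ and is either affine or has $\nabla^2g/\|\nabla^2g\|$ within $\theta$ of a fixed $A$ of norm one. Only the second case needs attention.

Split each such cell further into sets $\Omega$ with the following property: outside a set of dimension less than $N-1$, the normal to $\partial\Omega$ is, up to sign, within $\theta$ of one of $2N$ fixed unit vectors $p_j$. Such a splitting exists by induction on the dimension. One first splits into bands between two graphs whose normals vary by less than $\theta$. One then applies the induction to the bases of the bands, which supplies $2N-2$ vectors for the side walls.

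For each $\Omega$ choose $e$ as in (3.2), and take orthonormal coordinates $(x,y)\in R^{N-1}\times R$ with the $y$-axis along $e$. Split $\Omega$ into bands

$$\{(x,y):x\in U,\ \alpha(x)<y<\beta(x)\},$$

where $U$ is open and $\alpha,\beta$ are $C^1$ functions with graphs in $\partial\Omega$. After replacing $g$ by $-g$ if necessary, (3.2) gives

$$\|\nabla\alpha\|,\ \|\nabla\beta\|\leqslant1/\theta,\qquad g_{yy}\geqslant\theta\|\nabla^2g\|>0. \tag{3.3}$$

*Step 3: one band.* For $\lambda\in[-1,1]$ and $x\in U$ put

$$\tau_\lambda(x)=\sup\big(\{\alpha(x)\}\cup\{y\in(\alpha(x),\beta(x)):g_y(x,y)\leqslant\lambda\}\big).$$

These functions are semialgebraic of bounded complexity. They are continuous because $g_y$ is continuous and strictly increasing in $y$. Where $\alpha<\tau_\lambda<\beta$, the implicit function theorem and (3.3) give $\|\nabla\tau_\lambda\|\leqslant1/\theta$. Every segment in $U$ consists of finitely many intervals on which this case, or $\tau_\lambda=\alpha$, or $\tau_\lambda=\beta$ holds. Hence $\tau_\lambda$ is locally Lipschitz with constant $1/\theta$.

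Partition $U$ into quasiconvex sets $V$, independently of $\lambda$. By (3.1) and the induction hypothesis, the functions $\alpha$, $g(\cdot,\alpha(\cdot))$ and $\tau_\lambda$ are controlled on each $V$, uniformly in $\lambda$. Since $|g_y|\leqslant1$, integration in $y$ gives

$$g(x,y)=g(x,\alpha(x))-(y-\alpha(x))+\int_{-1}^1(y-\tau_\lambda(x))_+\,d\lambda$$

on the band. The integrand is monotone in $\lambda$, so the integral is the pointwise limit of its Riemann sums. Thus $g$ is controlled on the part of the band over $V$, and by continuity on its closure. Step 1 completes the proof. □

Let $\mathcal P_d$ be the space of polynomials in $\xi\in R^n$ of degree at most $d$ in each variable. We identify a polynomial with its vector of coefficients.

**LEMMA 3.2.** *There exist a null set $\mathcal E\subset\mathcal P_d$, finitely many open cones $\Omega_i\subset\mathcal P_d$, smooth maps $\xi_i:\Omega_i\to(0,1)^n$ and finite sublinear functions $u_i,v_i$ on $\mathcal P_d$ with the following properties.*

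*(a) For $a\in\Omega_i$, the point $\xi_i(a)$ is critical for $a$, and*

$$g_i(a):=a(\xi_i(a))=u_i(a)-v_i(a).$$

*(b) If $a\notin\mathcal E$, every nondegenerate critical point of $a$ in $(0,1)^n$ equals $\xi_i(a)$ for some $i$ with $a\in\Omega_i$.*

*Proof.* Consider a facet of the cube $\|a\|_\infty\leqslant1$. The nondegenerate critical points of each $a$ form a finite set, and they depend semialgebraically on $a$. Hence, outside a nowhere dense semialgebraic subset, the facet splits into finitely many relatively open cells over which these points form finitely many continuous semialgebraic graphs $\xi_i$. The maps $\xi_i$ are smooth by the implicit function theorem.

The partial derivatives of $g_i$ are monomials evaluated at $\xi_i(a)$, so they are bounded by $1$. Partition the cells into quasiconvex sets and keep the relative interiors of the pieces. By (3.1) and Lemma 3.1, after rescaling, $g_i$ is on each piece a difference of two convex Lipschitz functions.

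On the facet, each of these convex functions is the supremum of a bounded family of affine functions. Since the facet lies in a hyperplane missing the origin, they extend to a bounded family of linear functions on $\mathcal P_d$. The supremum of these is a finite sublinear extension. Finally, take the cones over the pieces, noting that critical points do not change when $a$ is multiplied by a positive number. □

For a convex compact set $W=-W\subset R^m$, let $\mathcal D(W)$ be the set of functions $\sigma_A-\sigma_{A'}$ with $A,A'\subset W$ nonempty, convex and compact. A linear combination of such functions belongs to $\mathcal D(CW)$ if the absolute values of its coefficients have sum at most $C$.

We regularize functions of $\mu$ by averaging over rotations close to the identity, with a smooth probability density. This operation preserves order and convexity, and it makes continuous homogeneous functions smooth for $\mu\neq0$. For $m=1$ it is not needed.

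**LEMMA 3.3.** *Let $a:R^m\to\mathcal P_d$ be smooth outside the origin, with all coordinates in $\mathcal D(W)$. Put $O=\{\mu\in S:a(\mu)\in\Omega_i\}$. Then*

$$\int_O\big|\det\big(\nabla^2(g_i\circ a)(\mu)|_{\mu^\perp}\big)\big|\,d\mu\leqslant C(n,m,d)\operatorname{area}W.$$

*Proof.* Write the coordinates as $a_j=\sigma_{A_j}-\sigma_{A_j'}$. Let $\Lambda$ bound the absolute values of the coordinates of all vectors in $\partial u_i(0)\cup\partial v_i(0)$. Then

$$u_i\circ a+\Lambda\sum_j(\sigma_{A_j}+\sigma_{A_j'})=\max_{p\in\partial u_i(0)}\sum_j\big[(\Lambda+p_j)\sigma_{A_j}+(\Lambda-p_j)\sigma_{A_j'}\big].$$

This is the support function of a set $A\subset CW$. The same construction for $v_i$ gives a set $A'\subset CW$, and $g_i\circ a=\sigma_A-\sigma_{A'}$ on the cone over $O$.

Regularize $A$ and $A'$, obtaining sets $A_\varepsilon,A'_\varepsilon$ with smooth support functions. For positive semidefinite matrices $H,H'$ one has $|\det(H-H')|\leqslant\det(H+H')$. Hence

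$$\int_S\big|\det\nabla^2(\sigma_{A_\varepsilon}-\sigma_{A'_\varepsilon})|_{\mu^\perp}\big|\,d\mu\leqslant\int_S\det\nabla^2\sigma_{A_\varepsilon+A'_\varepsilon}|_{\mu^\perp}\,d\mu=\operatorname{area}(A_\varepsilon+A'_\varepsilon),$$

where the equality is the classical formula for surface area [18, Section 2.5]. Since $g_i\circ a$ is smooth on $O$, its regularizations converge to it in $C^2$ on compact subsets of $O$. The integral in the statement is therefore at most $\operatorname{area}(A+A')\leqslant\operatorname{area}(2CW)$. □

We come to the basic estimate. For an integer $l\geqslant1$, divide $T$ into $(2l)^n$ closed cubes $\omega$ of side $1/l$. Let $\xi\in[0,1]^n$ denote the affine coordinate on each of them.

**THEOREM 3.1.** *Let $\Phi\leqslant\Phi'\leqslant\Phi+\eta$ be continuous on $T\times S$, and let $d\geqslant1$. Suppose that for every cube $\omega$ there are $z_\omega\in R^m$ and a symmetric convex compact set $W_\omega$ such that, on $\omega$, the functions*

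$$\Phi(\cdot,\mu)-\mu\cdot z_\omega\quad\text{and}\quad\Phi'(\cdot,\mu)-\mu\cdot z_\omega$$

*belong to $\mathcal P_d$, and their coefficients, as functions of $\mu$, belong to $\mathcal D(W_\omega)$. Then*

$$\Delta(\Phi',\Phi)\leqslant C(n,m,d)\,\eta\sum_\omega\operatorname{area}W_\omega. \tag{3.4}$$

*Proof. Step 1: regularization.* Compose both functions with the homeomorphism of $T$ that acts on each cube by $\xi_j\mapsto3\xi_j^2-2\xi_j^3$. This does not change $\Delta$. The new functions are $C^1$ in $x$, because their normal derivatives vanish on the faces of the cubes and their tangential derivatives agree there. The hypotheses persist with $3d$ and $CW_\omega$ in place of $d$ and $W_\omega$. We may therefore assume that $\Phi,\Phi'$ are $C^1$ in $x$ and that $d\geqslant3$.

Fix $\varepsilon>0$. Regularize both functions in $\mu$ with the same density, so that they change by less than $\varepsilon$. Add $3\varepsilon$ to the first and $4\varepsilon$ to the second, and call the results $\Phi_\varepsilon,\Phi_\varepsilon'$. Then

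$$\varepsilon\leqslant\Phi_\varepsilon'-\Phi_\varepsilon\leqslant\eta+\varepsilon.$$

Let $\mathcal W$ be the finite-dimensional space of $C^1$ functions on $T$ that belong to $\mathcal P_d$ on every cube. The restriction map from $\mathcal W$ to any one cube is onto $\mathcal P_d$. In one variable this follows from cubic Hermite interpolation on the other intervals, and in general by taking products. For $w\in\mathcal W$ put

$$\Psi_w(x,\mu,t)=(1-t)\Phi_\varepsilon(x,\mu)+t\Phi'_\varepsilon(x,\mu)+w(x)\|\mu\|.$$

On $\omega$ we can write $\Psi_w(\cdot,\mu,t)=\mu\cdot z'_\omega+a(\mu,t)$, where $a(\mu,t)\in\mathcal P_d$. If the density is sufficiently concentrated and $w$ is small, the coordinates of $a(\cdot,t)$ belong to $\mathcal D(W_\omega+C\varepsilon B)$ for $0\leqslant t\leqslant1$.

*Step 2: a Morse function.* The function

$$\chi(x,\mu)=\frac{\mu\cdot z-\Phi_\varepsilon(x,\mu)-w(x)}{\Phi'_\varepsilon(x,\mu)-\Phi_\varepsilon(x,\mu)}$$

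is $C^1$ on $T\times S$ and smooth over the interior of each cube. Its sublevel sets at $0$ and $1$ are $\Gamma_{\Phi_\varepsilon+w}(z)$ and $\Gamma_{\Phi'_\varepsilon+w}(z)$. By Euler's identity, $(x,\mu)$ is a critical point of $\chi$ with value $t$ if and only if

$$\nabla_x\Psi_w(x,\mu,t)=0,\qquad\nabla_\mu\Psi_w(x,\mu,t)=z. \tag{3.5}$$

We claim that for almost every $(w,z)$, each solution of (3.5) with $0\leqslant t\leqslant1$ has the following properties:

1. It is a nondegenerate critical point of $\chi$, and $0<t<1$.
2. The point $x$ is interior to a cube, and its coordinate is $\xi_i(a(\mu,t))$ for some $i$.

To prove the claim, fix a cube and extend the polynomials to all $\xi\in R^n$. Let $\Sigma$ be the set of $(w,\xi,\mu,t)\in\mathcal W\times R^n\times S\times R$ with $\nabla_\xi\Psi_w=0$. Since restriction to the cube is onto, we may use $a$ in place of a part of the coordinates of $w$. This identifies $\Sigma$ with the product of a linear space, $S\times R$, and

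$$\mathcal C=\{(a,\xi)\in\mathcal P_d\times R^n:\nabla a(\xi)=0\}.$$

The set $\mathcal C$ is a vector bundle over $R^n$ of total dimension $\dim\mathcal P_d$. Hence $\Sigma$ is a smooth manifold of dimension $\dim\mathcal W+m$, and

$$\Pi:\Sigma\to\mathcal W\times R^m,\qquad\Pi(w,\xi,\mu,t)=(w,\nabla_\mu\Psi_w)$$

is a smooth map between manifolds of equal dimension.

The points of $\mathcal C$ with $\xi\in\partial[0,1]^n$ or $\det\nabla^2a(\xi)=0$ form a null set. Elsewhere the projection $(a,\xi)\mapsto a$ is a local diffeomorphism, so the points with $a\in\mathcal E$ also form a null set. The corresponding subsets of $\Sigma$ and the subset where $t\in\{0,1\}$ are null, and so are their images under $\Pi$.

Finally, suppose that $(\dot\xi,\dot\mu)\neq0$ lies in the kernel of the Hessian of $\chi$ at a critical point. Then $(0,\dot\xi,\dot\mu,0)$ satisfies the linearization of (3.5) with $z$ fixed, so it is a tangent vector to $\Sigma$ in the kernel of $d\Pi$. By Sard's theorem this happens only for a null set of $(w,z)$. The claim follows from Lemma 3.2(b).

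*Step 3: counting.* Choose a small $w$, with $|w|<\varepsilon$, for which the claim holds for almost every $z$. By the Morse inequalities, $b(\{\chi\leqslant1\},\{\chi\leqslant0\})$ is at most the number of solutions of (3.5) with $0<t<1$.

Fix $\omega$ and $i$. On the open set $O=\{(\mu,t)\in S\times(0,1):a(\mu,t)\in\Omega_i\}$ put

$$V(\mu,t)=\mu\cdot z'_\omega+g_i(a(\mu,t)).$$

Because $\xi_i$ is a critical point, $\nabla_\mu V=\nabla_\mu\Psi_w$ and $\partial_tV=\Phi'_\varepsilon-\Phi_\varepsilon$ at that point. So the solutions of (3.5) belonging to $\omega$ and $i$ correspond to the preimages of $z$ under $\nabla_\mu V:O\to R^m$.

By homogeneity, $\nabla^2_\mu V$ takes values in $\mu^\perp$, and $\mu\cdot\partial_t\nabla_\mu V=\partial_tV$. The absolute Jacobian of $\nabla_\mu V$ is therefore

$$|\partial_tV|\,\big|\det\nabla_\mu^2V|_{\mu^\perp}\big|\leqslant(\eta+\varepsilon)\big|\det\nabla_\mu^2V|_{\mu^\perp}\big|.$$

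Apply the area formula, use Lemma 3.3 for each fixed $t$, and sum over $i$ and $\omega$. This gives

$$\Delta(\Phi'_\varepsilon+w,\Phi_\varepsilon+w)\leqslant C(\eta+\varepsilon)\sum_\omega\operatorname{area}(W_\omega+C\varepsilon B).$$

The two perturbed functions exceed $\Phi'$ and $\Phi$, respectively, by amounts between $\varepsilon$ and $6\varepsilon$. Along $\varepsilon=7^{-j}$ they decrease to $\Phi'$ and $\Phi$, and (2.1) yields (3.4). □

## 4. Mean Betti Numbers of Feasible Sets

We now begin part (iii). Besides the Betti numbers of a feasible set, we estimate the change of its topology when the constraint is relaxed. The second estimate will be used to count local solutions.

**THEOREM 4.1.** *Let $G,G':I\rightrightarrows R^m$ satisfy $(P_d)$, and let $G(x)\subset G'(x)\subset G(x)+\eta B$ for all $x$. Then, with $C=C(n,m,d)$,*

$$\int b(G'^{-1}(z),G^{-1}(z))\,dz\leqslant CL^{m-1}\eta, \tag{4.1}$$

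$$\int b(G^{-1}(z))\,dz\leqslant C\operatorname{vol}(\operatorname{co}G(I)). \tag{4.2}$$

*Proof.* The coefficients of a polynomial in $\mathcal P_d$ are fixed linear combinations of its values at finitely many points. Hence Theorem 3.1 applies to $h_G$ and $h_{G'}$ with $l=1$, $z_\omega=0$ and $W_\omega=CLB$. Theorem 2.1 gives (4.1).

Take $G'\equiv LB$ and $\eta=2L$. For $z\in LB$ we have $b(G^{-1}(z))\leqslant1+b(I,G^{-1}(z))$, and for other $z$ the set $G^{-1}(z)$ is empty. The left side of (4.2) is thus at most $CL^m$.

Inequality (4.2) is invariant under affine changes of $z$, and it is trivial if $\operatorname{co}G(I)$ has empty interior. Otherwise John's theorem allows us to assume $B\subset\operatorname{co}G(I)\subset mB$, and the bound just proved applies with $L=m$. □

**THEOREM 4.2.** *Let $G:I\rightrightarrows R^m$ satisfy $(A_s)$. The constants below depend only on $n,m,s,L$.*

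*(i) If $\dim G(x)\leqslant\rho$ for all $x$, and $s>\nu:=\min\{n,n-m+1+\rho\}$, then*

$$\int b(G^{-1}(z))\,dz\leqslant C.$$

*(ii) Let $s>n$ and $0<\eta\leqslant1$. If $G'$ satisfies $(A_s)$ and $G(x)\subset G'(x)\subset G(x)+\eta B$ for all $x$, then*

$$\int b(G'^{-1}(z),G^{-1}(z))\,dz\leqslant C\eta^{1-n/s}.$$

*Proof.* Put $h=h_G$ and $r_j=2^{-j}$, $j\geqslant0$. On each cube of side $r_j$, let $P_jh(\cdot,\mu)$ be the tensor product Lagrange interpolant of $h(\cdot,\mu)$ of degree $\lceil s\rceil$ in each variable, with equally spaced nodes including the endpoints. The function $P_jh$ is continuous on $T\times S$.

Interpolation reproduces Taylor polynomials, so $|h-P_jh|\leqslant cr_j^s$ for some $c=c(n,s,L)>0$. Set $\Phi_j=P_jh+4cr_j^s$. Then

$$h+3cr_j^s\leqslant\Phi_j\leqslant h+5cr_j^s. \tag{4.3}$$

Since $s\geqslant1$, it follows that $\Phi_j\downarrow h$ and $\Phi_j-\Phi_{j+1}\leqslant5cr_j^s$.

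Let $\omega$ be a cube of side $r_{j+1}$. Choose $x_\omega\in\pi(\omega)$ and $z_\omega\in G(x_\omega)$. Let $V_\omega$ be the symmetric convex hull of $G(x_\omega)-z_\omega$; it lies in $2LB$ and has dimension at most $\rho$. Since $G$ is Lipschitz,

$$G(\pi(x))-z_\omega\subset V_\omega+Cr_jB$$

at every node $x$ used for $\Phi_j$ or $\Phi_{j+1}$ on $\omega$. The hypothesis of Theorem 3.1 therefore holds with $W_\omega=C(V_\omega+r_jB)$. Enclosing this set in a box gives

$$\operatorname{area}W_\omega\leqslant Cr_j^{\max\{m-1-\rho,0\}}=Cr_j^{n-\nu}.$$

There are at most $Cr_j^{-n}$ cubes, so $\Delta(\Phi_j,\Phi_{j+1})\leqslant Cr_j^{s-\nu}$. The triangle inequality and (2.1) now give

$$\Delta(\Phi_j,h)\leqslant Cr_j^{s-\nu}. \tag{4.4}$$

(i) Let $\Lambda=L+5c$, so that $\Phi_0\leqslant\Lambda$. Theorem 3.1 gives $\Delta(\Lambda,\Phi_0)\leqslant C$, and hence $\Delta(\Lambda,h)\leqslant C$. Apply Theorem 2.1 with $G'\equiv\Lambda B$, and use $b(G^{-1}(z))\leqslant1+b(I,G^{-1}(z))$ for $z\in LB$.

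(ii) Take $\rho=m$, so that $\nu=n$. Let $\Phi_j'$ be the approximations of $h'=h_{G'}$, and choose $j$ with $r_j^s\leqslant\eta<2^sr_j^s$. By (4.3), the function

$$\Phi^*=\Phi_j+(1+5c)\eta$$

dominates both $\Phi_j$ and $\Phi'_j$, and exceeds them by at most $C\eta$. Theorem 3.1, with $z_\omega=0$ and $W_\omega=CB$, bounds $\Delta(\Phi^*,\Phi_j)$ and $\Delta(\Phi^*,\Phi_j')$ by $C\eta r_j^{-n}$. Together with (4.4) for $h$ and $h'$, this gives

$$\Delta(h',h)\leqslant\Delta(\Phi^*,h')+\Delta(\Phi^*,h)\leqslant C\eta^{1-n/s}.$$

Theorem 2.1 completes the proof. □

**REMARK 4.1.** For single-valued maps the threshold in (i) is $n-m+1$, the number that appears in Sard's theorem. Each further dimension of the values raises it by one, until it reaches $n$. It does not depend on the shape of the values.

**COROLLARY 4.1.** *Let $K\subset K'\subset K+\eta B$ be closed convex sets, possibly unbounded, where $0<\eta\leqslant1$. Let $r>0$, and put $Q(z)=\{x\in I:z\in G(x)+K\}$. Define $Q'(z)$ in the same way from $K'$. If $G$ satisfies $(A_s)$ with $s>n$, then*

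$$\int_{rB}b(Q(z))\,dz\leqslant C,\qquad\int_{rB}b(Q'(z),Q(z))\,dz\leqslant C\eta^{1-n/s}. \tag{4.5}$$

*If $G$ satisfies $(P_d)$, the same holds with $\eta$ in place of $\eta^{1-n/s}$. The constant depends only on $n,m,L,r$ and on $s$ or $d$.*

*Proof.* Put $K_0=K\cap(L+r+1)B$ and $K_1=K'\cap(K_0+\eta B)$. These sets agree with $K$ and $K'$ inside $(L+r)B$, so they define the same sets $Q(z)$ and $Q'(z)$ for $z\in rB$. If $K_0$ is empty, there is nothing to prove. Otherwise apply Theorem 4.2 or 4.1 to $G+K_0\subset G+K_1$. Their support functions differ from that of $G$ by terms that are independent of $x$ and bounded by $L+r+2$ on $S$. □

**COROLLARY 4.2.** *Let $X_0$ be a compact semialgebraic set of dimension at most $n$, and let $g:X_0\to[0,1]^k$ be continuous and semialgebraic. Let $G_0:[0,1]^k\rightrightarrows R^m$ satisfy $(A_s)$ with $s>n$. Then (4.5) holds for $G=G_0\circ g$, with $X_0$ in place of $I$. The constant also depends on $X_0$ and $g$, but not on $K$, $K'$ or $\eta$.*

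*Proof.* Fix an integer $p>s$. By Pawłucki's theorem [15], there are a finite simplicial complex $\mathcal T$ and a semialgebraic homeomorphism $\tau:|\mathcal T|\to X_0$ such that $g\circ\tau$ extends to a $C^p$ map near $|\mathcal T|$.

Let $v_1,\dots,v_N$ be the vertices of $\mathcal T$. Consider the points $u\in[0,1]^N$ with $\max_i u_i=1$ whose support corresponds to a simplex of $\mathcal T$. They form a union of faces of $[0,1]^N$ of dimension at most $n$. The map $u\mapsto\sum u_iv_i/\sum u_i$ takes this union homeomorphically onto $|\mathcal T|$.

On each face the composite set-valued map satisfies $(A_s)$, so Corollary 4.1 applies there. (A face of lower dimension may be multiplied by a cube without changing Betti numbers.) Intersections of faces are faces, and Lemma 1.1(d) gives the result. □

## 5. Local Hartley Proper Efficiency in Set-Valued Problems

We return to Problem $(P_z)$, with $F:I\rightrightarrows R^p$ and $G:I\rightrightarrows R^q$. Let $D\neq\{0\}$ be a closed convex pointed cone in $R^p$. The set $E\subset R^q$ may be any closed convex set. The feasible set is

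$$Q_z=\{x\in I:z\in G(x)+E\}.$$

Let $\zeta$ be strictly positive on $D\setminus\{0\}$, scaled so that $\zeta\cdot e=1$ for some unit vector $e\in D$. Let $D^+_B$ be the intersection of the dual cone of $D$ with the unit ball. For $M>0$ and a reference point $y\in R^p$, put

$$\psi(w)=\zeta\cdot w+M\max_{\zeta'\in D_B^+}\zeta'\cdot w,\qquad f_y(x)=\min_{w\in F(x)}\psi(w-y).$$

By [17, Theorem 2.1] and its proof, a feasible pair $(x_0,y_0)$ with $y_0\in F(x_0)$ is Hartley properly efficient if and only if, for some $M$, one has $\psi(w-y_0)\geqslant0$ for all $w\in F(Q_z)$. In that case $x_0$ minimizes $f_{y_0}$ on $Q_z$.

Conversely, let $x_0$ minimize $f_y$ on $Q_z\cap U$ for a neighbourhood $U$ of $x_0$, and let $y_0\in F(x_0)$ attain $f_y(x_0)$. Since $\psi$ is sublinear,

$$\psi(w-y_0)\geqslant\psi(w-y)-\psi(y_0-y)\geqslant0\qquad\text{for all } w\in F(Q_z\cap U).$$

Thus every local minimizer of $f_y$, for any $y$, yields a locally Hartley properly efficient point.

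A nonempty compact set $V\subset Q_z$ is called a *local minimum of depth $\delta$* if it is a relatively open and closed subset of

$$\{x\in Q_z:f_y(x)\leqslant\min\nolimits_Vf_y+\delta\}.$$

The minimizers of $f_y$ on $V$ are then local minimizers on $Q_z$, and every feasible path from one of them to a point outside $V$ rises by more than $\delta$. Let $N_\delta(y,z)$ be the supremum of the number of pairwise disjoint local minima of depth $\delta$. Let $N(y,z)$ be the number of strict local minimizers of $f_y$ on $Q_z$.

**THEOREM 5.1.** *Let $r>0$, and let the integrals be taken over $\|y\|\leqslant r$, $\|z\|\leqslant r$.*

*(i) If $F$ and $G$ satisfy $(A_s)$ with $s>n$, then*

$$\iint N_\delta(y,z)\,dy\,dz\leqslant C(\|\zeta\|+M)\,\delta^{-n/s}\qquad(0<\delta\leqslant1).$$

*(ii) If $F$ and $G$ satisfy $(P_d)$, then*

$$\iint N(y,z)\,dy\,dz\leqslant C(\|\zeta\|+M).$$

*The constant depends only on $n,p,q,L,r$ and on $s$ or $d$. In particular, it is independent of $D$ and $E$.*

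*Proof.* For $\tau\in R$ let $K_\tau=\{w:\psi(-w)\leqslant\tau\}$. This set is closed and convex, and

$$S_\tau(y,z):=\{x\in Q_z:f_y(x)\leqslant\tau\}=\{x\in I:(y,z)\in F(x)\times G(x)+K_\tau\times E\}.$$

Since $\psi(-e)=-1$, sublinearity gives $K_\tau+\delta e\subset K_{\tau-\delta}$. Hence $K_{\tau-\delta}\subset K_\tau\subset K_{\tau-\delta}+\delta B$. In case (i), Corollary 4.1 applied to $F\times G$ gives

$$\iint b(S_\tau(y,z),S_{\tau-\delta}(y,z))\,dy\,dz\leqslant C\delta^{1-n/s}, \tag{5.1}$$

uniformly in $\tau,\zeta,M,D,E$. In case (ii), the right side is $C\delta$.

Let $V$ be a local minimum of depth $\delta$, and put $t=\min_Vf_y$. There is exactly one $\tau\in\delta\mathbb Z$ with $t\leqslant\tau<t+\delta$. The set $V\cap S_\tau$ is nonempty, open and closed in $S_\tau$, and disjoint from $S_{\tau-\delta}$. Its indicator function is therefore a nonzero cohomology class of degree zero of $(S_\tau,S_{\tau-\delta})$. Disjoint sets give linearly independent classes.

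Put $A=(\|\zeta\|+M)(L+r)$. Since $|f_y|\leqslant A$, we obtain

$$N_\delta(y,z)\leqslant\sum_{\tau\in\delta\mathbb Z,\ |\tau|\leqslant A+\delta}b(S_\tau(y,z),S_{\tau-\delta}(y,z)).$$

As $\|\zeta\|\geqslant1$, the sum has at most $C(\|\zeta\|+M)/\delta$ terms. With (5.1) this proves (i). In case (ii) it bounds $\iint N_\delta$ by $C(\|\zeta\|+M)$, uniformly in $\delta$.

Now take finitely many strict local minimizers $x_j$. Choose disjoint closed balls $U_j$ centred at them such that $x_j$ is the only minimizer of $f_y$ on $Q_z\cap U_j$. For all small $\delta$, the set

$$\{x\in Q_z\cap U_j:f_y(x)\leqslant f_y(x_j)+\delta\}$$

misses the boundary of $U_j$, so it is a local minimum of depth $\delta$. Hence $N\leqslant\liminf_{k\to\infty}N_{1/k}$, and Fatou's lemma proves (ii). □

**COROLLARY 5.1.** *Let $f:R^n\to R$ and $g:R^n\to R^q$ be polynomial of degree at most $d$, with $\|g\|\leqslant L$ on $I$. Let $K\subset R^q$ be any closed convex set, and let $N(z)$ be the number of strict local minimizers of $f$ on $\{x\in I:g(x)-z\in K\}$. Then*

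$$\int_{\|z\|\leqslant r}N(z)\,dz\leqslant C(n,q,d,L,r).$$

*Proof.* Rescale $f$ so that $|f|\leqslant L$ on $I$. Apply Theorem 5.1(ii) with $F=\{f\}$, $G=\{g\}$, $E=-K$, $D=R_+$ and $\zeta=M=1$. The function $\psi$ is strictly increasing, so $N(y,z)=N(z)$ for every $y$. □

**REMARK 5.1.** By Corollary 4.2, Theorem 5.1(i) remains true on a compact semialgebraic set of dimension at most $n$, when $F\times G$ is a map satisfying $(A_s)$, $s>n$, composed with a continuous semialgebraic map. The constant then also depends on that set and that map. This covers the nonsmooth data of [17, Example 5.1] on any compact interval.

## 6. Examples

The following examples show that averaging is necessary, that the exponents are sharp, and that the smoothness must be imposed on the support functions.

**EXAMPLE 6.1.** Let $n=1$ and $A=\{0\}\cup\{1/j:j\geqslant1\}$. Let $E\subset R^3$ be the closed convex cone generated by the vectors $(t,t^2,1)$, $t\in A$, and put $G(x)=\{-(x,x^2,1)\}$. By strict convexity of the parabola, $Q_0=A$.

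Thus $b(Q_0)=\infty$, and every point $1/j$ is a strict local minimizer of every objective. Finite sets $A$ give polyhedral cones with arbitrarily many local minimizers. So the bounds of Corollaries 4.1 and 5.1 have no analogue for an individual right-hand side.

**EXAMPLE 6.2.** Let $0\leqslant\rho\leqslant m-1$, $\nu=n-m+1+\rho$ and $1\leqslant s<\nu$. Choose cubes $x_j+r_j[0,1]^\nu$ in $[0,1]^\nu$ with disjoint interiors and with $\sum r_j^s=\infty$. To do so, take infinitely many disjoint slabs and fill each with sufficiently small cubes, using $s<\nu$.

Let $\beta$ be smooth, with compact support in $(0,1)^\nu$, $0\leqslant\beta\leqslant1$ and $\max\beta=1$. The function

$$\varphi(x')=-\sum_jr_j^s\,\beta\big((x'-x_j)/r_j\big)$$

is of class $C^s$ in the sense of $(A_s)$. For $-r_j^s<t<0$, both $\{\varphi=t\}$ and $\{\varphi\leqslant t\}$ have a nonempty open and closed part inside the $j$th cube. Hence the integrals of their total Betti numbers over $-1<t<0$ are infinite. The map

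$$G(x',x'')=\{(\varphi(x'),x'')\}\times[0,1]^\rho,\qquad x''\in[0,1]^{m-1-\rho},$$

satisfies $(A_s)$ and has values of dimension $\rho$, but $\int b(G^{-1}(z))\,dz=\infty$. So the threshold of Theorem 4.2(i) cannot be lowered. The case $\rho=m-1$ gives the threshold $n$.

Next, for any $s>n$, construct $\varphi$ from the $l^n$ equal subcubes of $I$. Its $C^s$ norm is bounded independently of $l$. Take $F=\{\varphi\}$, $D=R_+$, $\zeta=M=1$ and $E=R^q$. For $\delta=l^{-s}/2$ we have

$$N_\delta(y,z)\geqslant l^n=(2\delta)^{-n/s}$$

for all $(y,z)$. Thus the exponent in Theorem 5.1(i) is sharp.

**EXAMPLE 6.3.** Let $n=3$, and let $\varphi$ be the first function of Example 6.2 with $\nu=3$ and $s=2$. Its gradient is Lipschitz, so $\lambda\|x\|^2-\varphi(x)$ is convex on $I$ for large $\lambda$. Let $U\subset R^4$ be the compact convex hull of the coefficient vectors $(u,u_0)$ of its tangent affine functions $u\cdot x+u_0$. Put

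$$G(x)=\{\lambda\|x\|^2-u\cdot x-u_0:(u,u_0)\in U\},\qquad E=R_+.$$

This map is Lipschitz, has convex compact values, and has a polynomial parametrization of the form used in [17, (5.7)]. However, $c_G(1,\cdot)=\varphi$, so $Q_z=\{\varphi\leqslant z\}$ and $\int_{-1}^0b(Q_z)\,dz=\infty$. Hence neither Lipschitz continuity nor a smooth parametrization can replace the smoothness of the support functions.
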